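\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lp}{\lessapprox}

\title{\LARGE\bf On the stability margin of structured systems:\\ stable symmetric patterns are polynomially robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system structure is called stable if it contains a Hurwitz matrix. For a large system, this is of little use if every such matrix is extremely close to instability, as can happen for directed structures. We show that it cannot happen for symmetric ones: every stable symmetric zero-pattern of size $n\geq2$ contains a matrix of norm one and stability radius at least $n^{-C}$, where $C$ is an absolute constant. When a matching covers the nodes without self-loops, we determine the best radius up to logarithmic factors in terms of node cuts. Finally, we consider Erd\H{o}s-R\'enyi graphs with $M$ self-loops, $1\leq M\leq(1-\epsilon)n$. We show that with high probability the best radius is of order $M/n$, the largest possible, from the moment the graph becomes stable.
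\end{abstract}

\section{Introduction}

A structural analysis tells a designer whether a network of interactions can sustain stable dynamics. It does not tell how precisely the interactions have to be tuned, or how much modelling error the resulting system tolerates. For large networks, these questions decide whether the structural answer can be used. The same issue is well known for controllability, where a controllable network may require exponentially large control energy~\cite{pzb}.

Necessary conditions and sufficient conditions for structural stability were given by Belabbas~\cite{b13}, and the gap between them was recently studied in~\cite{prp}. For symmetric structures, Kirkoryan and Belabbas~\cite{kb} found a complete characterization. They used it in~\cite{bk} to compute the probability that an Erd\H{o}s-R\'enyi structure is stable, and this line of work has been extended to graphons~\cite{bcb,b26}. All these results are qualitative. The underlying construction, like that of Fisher and Fuller~\cite{ff}, adds one node at a time, each on a slower time scale than the previous ones. To our knowledge, no polynomial bound on the robustness of the resulting systems, or of any others, was available for general stable symmetric structures.

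In this paper, we call \emph{margin} of a structure the largest stability radius of a matrix of norm at most one with that structure. Our main result, Theorem~\ref{th:main}, is that \emph{every} stable symmetric structure on $n\geq 2$ nodes has margin at least $n^{-C}$. Symmetry cannot be dropped: there are stable directed structures with margin $2^{-\Omega(\sqrt n)}$. We then refine the bound in two settings. If a matching covers the nodes without loops, the margin is, up to logarithmic factors, the inverse of a bottleneck ratio (Theorem~\ref{th:cut}). In the random models of~\cite{bk} with $1\leq M\leq(1-\epsilon)n$ loops, a single edge takes the margin from zero to order $M/n$ with high probability (Theorem~\ref{th:random}).

We start from the inverse eigenvalue problem for trees, solved by Duarte~\cite{du} for symmetric matrices and by Hassani Monfared and Mallik~\cite{hm} for skew-symmetric ones. The difficulty is that a stable structure may need long odd cycles to be nonsingular. Such a cycle is useful only if constant signals travel around it without much attenuation, and the inverse construction gives no control of this. We obtain that control by distributing eigenvalues among subtrees along Fekete sets. Where this fails, we use the odd cycles themselves as dampers. The resulting matrix has three time scales, whatever the value of $n$.

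\paragraph{Notation}
Norms are Euclidean or spectral, $e_v$ is a canonical basis vector, and $\log$ is the natural logarithm. For $n\geq2$, we write $a\lp b$ if $a\leq n^{C}b$ for an absolute constant $C$. A number $a$ is {\bf moderate} if $1\lp|a|\lp1$. An event holds {\bf whp} if its probability tends to one as $n\to\infty$.

\section{How stable can a system structure be?}

Let $G=(V,E)$ be a digraph on $n$ nodes, possibly with loops. Its {\bf zero-pattern} $Z_G$ is the space of real matrices $A$ with $A_{uv}=0$ for $(u,v)\notin E$. We call $G$ {\bf stable} if $Z_G$ contains a Hurwitz matrix. A symmetric digraph is identified with an undirected graph; the matrices in its zero-pattern need not be symmetric. A {\bf Hamiltonian decomposition} is a family of disjoint cycles covering $V$, where loops and undirected edges count as cycles of length one and two.

\begin{Theorem}[\cite{kb}]\label{th:kb}
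An undirected graph is stable if and only if each of its components contains a loop and it has a Hamiltonian decomposition.
\end{Theorem}

\begin{Definition}[Margin]
The {\bf stability radius} of a matrix $A$ and the {\bf margin} of $G$ are
$$r(A)=\inf_{\re s\geq0}\sigma_{\min}(s-A),\qquad r(G)=\max\{r(A)\mid A\in Z_G,\ \|A\|\leq1\}.$$
We call $A$ {\bf robust} if $\|A\|\lp1\lp r(A)$.
\end{Definition}

Thus $r(A)>0$ if and only if $A$ is Hurwitz, and $r(A+\Delta)\geq r(A)-\|\Delta\|$ for every $\Delta$, whether or not it lies in $Z_G$. All eigenvalues of a Hurwitz matrix have real part at most $-r(A)$. Taking the trace, we see that a graph with $M$ loops satisfies
\begin{equation}\label{eq:trace}
r(G)\leq M/n .
\end{equation}
The margin of a stable digraph can be far smaller.

\begin{Proposition}
The pattern consisting of the superdiagonal and the last row is stable, and its margin is at most $2^{1-0.4\sqrt n}$.
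\end{Proposition}

\begin{proof}
The pattern contains all companion matrices. Let $A$ be a Hurwitz matrix in it with $\|A\|\leq1$, radius $r$ and characteristic polynomial $p$. Define $x(s)$ by $x_1=1$ and $x_{j+1}=sx_j/A_{j,j+1}$. Then $\|x(s)\|$ depends only on $|s|$, and $(s-A)x(s)$ is a fixed multiple of $p(s)e_n$. Hence $|p(\rho)|\leq(2/r)|p(\pm i\rho)|$ for $0<\rho\leq1$.

A root of modulus $t$ and real part $-a$ contributes to $|p(\rho)|^2/|p(i\rho)p(-i\rho)|$ a factor of at least $(\rho^2+t^2+2a\rho)/(|\rho^2-t^2|+2a\rho)$. This is at least $1$, and at least $5/4$ if $\rho/2\leq t\leq\rho$. All roots have $r\leq t\leq1$, so one such range contains at least $n/L$ of them, where $L=\log_2(2/r)$. We get $(5/4)^{n/L}\leq2^{2L}$, and so $L\geq0.4\sqrt n$.
\end{proof}

We need two ways of producing robust matrices. The first is a quantitative form of the usual separation of time scales.

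\begin{Lemma}\label{lem:scales}
Let $Q=\left[\begin{smallmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{smallmatrix}\right]$ with $\|Q\|\lp1$. If $Q_{11}$ and $S=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}$ are robust, then so is $\Delta Q\Delta$, where $\Delta=\operatorname{diag}(I,\sqrt\epsilon I)$ for some moderate $\epsilon>0$.
\end{Lemma}

\begin{proof}
Let $R\geq1$ bound $\|Q\|$, $1/r(Q_{11})$ and $1/r(S)$, and set $\epsilon=1/(10R^8)$. For $\re s\geq0$, the Schur complement of the first block of $s-\Delta Q\Delta$ is $\epsilon\,[s/\epsilon-S-\Phi(s)]$, where
$$\Phi(s)=Q_{21}\big((s-Q_{11})^{-1}+Q_{11}^{-1}\big)Q_{12},\qquad\|\Phi(s)\|\leq\min(2R^3,R^4|s|).$$
If $|s|\leq1/(2R^5)$, the bracket has smallest singular value at least $1/(2R)$. Otherwise $|s/\epsilon|\geq5R^3$, and the same holds since $\|S\|\leq2R^3$. Block inversion now bounds $\|(s-\Delta Q\Delta)^{-1}\|$ by a polynomial in $R$.
\end{proof}

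Let $P_m$ be the skew-symmetric tridiagonal $m\times m$ matrix with ones on the subdiagonal. Its eigenvalues are $2i\cos\frac{j\pi}{m+1}$, and the end entries of its unit eigenvectors have modulus $(\frac2{m+1})^{1/2}\sin\frac{j\pi}{m+1}$. For $m\leq n$, these entries and the eigenvalue gaps are moderate.

\begin{Lemma}\label{lem:path}
Let $m\leq n$, $e\in\{e_1,e_m\}$, and let $d>0$ be moderate. Then $K=P_m-d\,ee^\top$ and $K^{-1}$ are robust.
\end{Lemma}

\begin{proof}
Let $\re s\geq0$, $\|x\|=1$ and $\eta=\|(s-K)x\|$. The real part of $x^*(s-K)x$ gives $\re s+d|e^\top x|^2\leq\eta$. Hence $\|(i\operatorname{Im}s-P_m)x\|\leq2\eta+\sqrt{d\eta}$. If $\eta$ is below a suitable power of $1/n$, then $x$ is so close to an eigenvector of $P_m$ that $|e^\top x|$ is at least half the smallest end entry. This contradicts $d|e^\top x|^2\leq\eta$, so $K$ is robust.

For $|s|\leq1/(2\|K\|)$ we have $\|(s-K^{-1})^{-1}\|\leq2\|K\|$. For larger $|s|$ we use $s-K^{-1}=-sK^{-1}(s^{-1}-K)$.
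\end{proof}

\section{Weighted trees and reactance functions}

Let $F$ be a tree with root $o$, and let $F_v$ be the subtree formed by $v$ and its descendants. We call $v$ {\bf odd} or {\bf even} according to the parity of $|F_v|$. The tree is {\bf balanced} if every node has at most one odd child.

Giving the edge between each node $c$ and its parent $v$ a {\bf weight} $b_c>0$ defines a skew-symmetric matrix $J$ with $J_{cv}=-J_{vc}=b_c$. It also defines {\bf masses} by $\mu_o=1$ and $\mu_v\mu_c=b_c^{-2}$.

If a subforest has a perfect matching, the restriction of $J$ to it has an inverse $\Gamma$. We have $\Gamma_{uv}=0$ unless $u$ and $v$ are joined by an alternating path that begins and ends with matching edges, and in that case
\begin{equation}\label{eq:inv}
|\Gamma_{uv}|=\sqrt{\mu_u\mu_v}.
\end{equation}
This is the weighted form of the formula for the inverse of a tree~\cite{go}, and it follows from Cramer's rule.

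A path is {\bf flat} if its weights are moderate and $\mu_u/\mu_v$ is moderate for any two of its nodes at even distance. Then $\mu_u\mu_v$ is moderate at odd distance. Joining a bounded number of flat paths by edges of moderate weight gives a flat path. Our aim in this section is to make $J-e_oe_o^\top$ robust while controlling the masses along prescribed paths.

A {\bf reactance function} is a function
\begin{equation}\label{eq:foster}
g(s)=\frac{a_0}{s}+\sum_{j=1}^N\frac{a_js}{s^2+y_j},\qquad a_0\geq0,\quad a_j>0,\quad y_j>0\text{ distinct}.
\end{equation}
Its degree $k$ is its number of poles. We use Foster's classical theorem that, for $k\geq1$, $1/g=m_1s+h$ with $m_1>0$ and $h$ a reactance function of degree $k-1$. Iterating gives the continued fraction
$$g=1/(m_1s+1/(m_2s+\cdots+1/(m_ks))),\qquad m_i>0.$$
The following construction is essentially that of~\cite{du,hm}.

\begin{Lemma}\label{lem:synth}
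Let $F$ be balanced, and let $g$ be a reactance function of degree $|F|$ with $sg(s)\to1$ at infinity. There are weights on $F$ such that $e_o^\top(s-J)^{-1}e_o=g(s)$.
\end{Lemma}

\begin{proof}
Set $g_o=g$. Given $g_v$ of degree $|F_v|$, write $1/g_v=\mu_vs+h_v$. Distribute the terms of $h_v$ among the children of $v$. A child $c$ receives any $\lfloor|F_c|/2\rfloor$ of the terms with nonzero poles. The pole at zero is present exactly when $v$ has an odd child, and goes to that child. Let $g_c$ be the sum of the terms received by $c$.

The masses $\mu_v$ define the weights. By induction from the leaves and the Schur complement formula, the restriction $J_v$ of $J$ to $F_v$ satisfies $e_v^\top(s-J_v)^{-1}e_v=1/(s+\sum_cb_c^2\mu_cg_c)=\mu_vg_v$.
\end{proof}

For a set $Y=\{y_1,\dots,y_N\}$ of positive numbers, let
$$\pi_j=\prod_{l\neq j}(1-y_j/y_l)^{-1},\qquad\Pi(Y)=\max(1,|\pi_1|,\dots,|\pi_N|).$$
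The $\pi_j$ are the values at zero of the Lagrange basis of $Y$. Hence $\sum\pi_j=1$, and
\begin{equation}\label{eq:lagr}
|P(0)|\leq N\,\Pi(Y)\max_Y|P|\qquad\text{if }\deg P<N.
\end{equation}
For $g$ as in~\eqref{eq:foster}, we set $\Pi(g)=\Pi(Y)$ and
$$\alpha(g)=m_k+m_{k-2}+\cdots,\qquad\beta(g)=m_{k-1}+m_{k-3}+\cdots.$$
These sums are the total mass and length of a Stieltjes string. Formulas of the following kind go back to Stieltjes and Krein.

\begin{Lemma}\label{lem:string}
If $a_0=0$, then $\alpha=\sum_j a_j/y_j$ and $\beta=\sum_j\pi_j^2/a_j$. If $a_0>0$, then $\alpha=1/a_0$ and $\beta=\sum_j(a_j+2a_0+a_0^2\pi_j^2/a_j)/y_j$.
\end{Lemma}

\begin{proof}
We may assume $k\geq2$. Let $K_{i,j}$ be the continuant of $m_is,\dots,m_js$, and let $P=K_{1,k}$. A continuant of even length is $1+O(s^2)$, and one of odd length is $(m_i+m_{i+2}+\cdots+m_j)s+O(s^3)$. We have $g=K_{2,k}/P$. The reversed continued fraction $\tilde g=K_{1,k-1}/P$ has the same poles, with coefficients $\tilde a_j$. The determinant identity for continuants reads
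$$g\tilde g=K_{2,k-1}/P-(-1)^k/P^2.$$

If $k$ is even, then $P=\prod(1+s^2/y_j)$, and comparing double poles gives $a_j\tilde a_j=y_j\pi_j^2$. We conclude using $\alpha=g'(0)$ and $\beta=\tilde g'(0)$.

If $k$ is odd, then $P=\alpha s\prod(1+s^2/y_j)$ and $a_0=\tilde a_0=1/\alpha$. Comparing double poles gives $a_j\tilde a_j=a_0^2\pi_j^2$. Comparing constant terms at $s=0$ gives $a_0\sum(a_j+\tilde a_j)/y_j=a_0\beta-2a_0^2\sum1/y_j$.
\end{proof}

We call $Y'\subseteq Y$ a {\bf Fekete subset} if it maximizes, among the subsets of its size, the product $\mathcal V(Y'\cup\{0\})$ of the mutual distances in $Y'\cup\{0\}$. Removing such a subset never increases $\Pi$. If the subset is not too large, its own value of $\Pi$ is at most a fixed fractional power of $\Pi(Y)$, up to a moderate factor.

\begin{Lemma}\label{lem:fekete}
Let $|Y|=N\leq n$, and assume that the mutual distances in $Y\cup\{0\}$ are moderate. Let $Y'$ be a Fekete subset of size $k$. Then:
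\begin{enumerate}
\item[(a)] passing from $Y$ to $Y\setminus Y'$ increases none of the remaining $|\pi_j|$;
\item[(b)] $\Pi(Y')\lp\Pi(Y)$;
\item[(c)] $\Pi(Y')\lp\Pi(Y)^{12/13}$ if $k\leq4(N-k+1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $R(y)=\prod_{y_l\in Y'}(1-y/y_l)$. Removing $Y'$ multiplies $\pi_j$ by $R(y_j)$. For $y\in Y\setminus Y'$ we have $|R(y)|=\mathcal V(Y'\cup\{y\})/\mathcal V(Y'\cup\{0\})$. Replacing the smallest element of $Y'\cup\{y\}$ by $0$ increases $\mathcal V$ and gives a competitor of $Y'\cup\{0\}$. Hence $|R(y)|\leq1$, which proves (a).

If $k=0$ or $k=N$, then (b) is trivial, and in (c) we have $k\leq4$ and $\Pi(Y')\lp1$. Otherwise, let $\rho=\max_Y|R|$ be attained at $y$. Exchanging $y_l\in Y'$ for $y$ does not increase $\mathcal V$, so
$$\prod_{y_i\in Y'\setminus\{y_l\}}|1-y_l/y_i|\ \geq\ \frac y{y_l}\cdot\frac{\rho}{|1-y/y_l|}.$$
Therefore $\Pi(Y')\lp1/\rho$. Applying~\eqref{eq:lagr} to $R$ gives (b).

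For (c), order $Y'$ increasingly and let $R_1$ be the product of every twelfth factor of $R$. Fix $y\in Y\setminus Y'$. The numbers $\log|1-y/y_l|$ are $O(\log n)$, and they are monotone in $y_l$ on either side of $y$. Hence $12\log|R_1(y)|=\log|R(y)|+O(\log n)$. The hypothesis gives $\deg R_1=\lfloor k/12\rfloor\leq N-k-1$. Applying~\eqref{eq:lagr} to $RR_1$ yields $1\lp\Pi(Y)\rho^{13/12}$.
\end{proof}

Suppose that at most one child of each node is designated as its {\bf main} child. A {\bf run} is a downward path on which, for every node but the last, the next node is the main child and all other children are even.

\begin{Proposition}\label{prop:runs}
Let $F$ be a balanced tree with at most $n$ nodes and designated main children. There are moderate weights for which $J-e_oe_o^\top$ is robust, and numbers $\Pi_v\geq1$ with $\Pi_o\lp1$, such that for every run starting at $u$ and every node $v$ on it:
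\begin{enumerate}
\item[(a)] $\mu_v/\mu_{v'}\lp\Pi_u^2$ for every node $v'$ of the run at even distance from $v$;
\item[(b)] $\Pi_c\lp\Pi_u$ for every child $c$ of $v$;
\item[(c)] $\Pi_c\lp\Pi_u^{12/13}$ if, moreover, $v$ has a main child $c'\neq c$ with $|F_c|\leq4|F_{c'}|$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We apply Lemma~\ref{lem:synth} to $g=e_1^\top(s-P_{|F|})^{-1}e_1$. At each node, the children other than the main one receive in turn a Fekete subset of the $y_j$ that are still available. The main child receives the rest. We set $\Pi_v=\Pi(g_v)$.

The pairs $(J,e_o)$ and $(P_{|F|},e_1)$ have the same spectral measure, with $|F|$ atoms, so they are unitarily equivalent. Hence $\|J\|\leq2$, and $A=J-e_oe_o^\top$ is robust by Lemma~\ref{lem:path}. Let $r=r(A)$. Deleting an edge destroys stability, so all weights lie in $[r,2]$.

Let $J'$ be the restriction of $J$ to $F_v\setminus\{v\}$. Its eigenvalues are the poles of $h_v$. For a unit vector $x$ supported on this set and $\omega\in\R$,
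$$r^2\leq\|(i\omega-A)x\|^2=\|(i\omega-J')x\|^2+|(Jx)_v|^2.$$
Taking an eigenvector for $x$ shows that the residues of $h_v/\mu_v$ lie in $[r^2,4]$. Taking a combination of two eigenvectors with $(Jx)_v=0$ shows that the poles are at least $2r$ apart. Thus, for $g_o$ and for every partial sum $f$ of every $h_v$, the ratios of the nonzero coefficients and the mutual distances in $Y\cup\{0\}$ are moderate. The constants do not depend on $v$. In particular Lemma~\ref{lem:fekete} applies, and Lemma~\ref{lem:string} shows that $\alpha(f)\beta(f)/\Pi(f)^2$ is moderate whenever $\deg f\geq2$.

We now follow a run. Passing from $g_v$ to $h_v$ deletes the coefficient $m_1=\mu_v$, so it increases neither $\alpha$ nor $\beta$. Passing from $h_v$ to the next node of the run removes Fekete subsets and keeps $a_0$. By Lemmas~\ref{lem:string} and~\ref{lem:fekete}(a), this too increases neither $\alpha$ nor $\beta$. Hence $\Pi(h_v)\lp\Pi_u$ for all $v$ on the run, \emph{whatever its length}.

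Lemma~\ref{lem:fekete} now gives (b). It also gives (c): if $c$ receives $k$ of $N$ available points, then $k\leq2|F_{c'}|\leq2(2(N-k)+1)$.

For (a), let $\alpha=\alpha(g_u)$ and $\beta=\beta(g_u)$. Odd and even nodes alternate along the run. The odd ones have mass at most $\alpha$, and the even ones at most $\beta$. Adjacent masses have product at least $1/4$. The ratio in (a) is therefore at most $\max(1,4\alpha\beta)\lp\Pi_u^2$.
\end{proof}

\section{Margin of symmetric graphs}

\subsection{A polynomial lower bound}

Let $G$ be a stable undirected graph. By Theorem~\ref{th:kb} it has a Hamiltonian decomposition. We choose one with the fewest {\bf long} cycles, meaning cycles of length at least three. Long cycles are then odd and carry no loop, since otherwise they could be replaced by edges and at most one loop.

Split $G$ into connected unions of cycles of the decomposition, each containing exactly one cycle that carries a loop. It is enough to find a robust matrix on each piece, so we assume that there is only one. Let $o$ be a looped node of its distinguished cycle.

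Choose a spanning tree $T$, rooted at $o$, as follows. It contains the edges that are cycles of the decomposition. It enters each long cycle $C_j$ at a node $u_j$ and follows it to its last node $u_j'$. The omitted edge $u_ju_j'$ is the {\bf closing edge} of $C_j$. Let $\cM_0$ be the matching formed by the cycles of length two and by alternate edges of each $C_j$, leaving $u_j'$ unmatched. The only other node that can be unmatched is $o$.

\begin{Lemma}\label{lem:min}
An $\cM_0$-alternating path in $T$ starting at $u_j'$ meets no long cycle other than $C_j$. It does not reach $o$ after an even number of steps, and it does not reach $o$ at all if $o$ is unmatched.
\end{Lemma}

\begin{proof}
Otherwise, take a shortest offending path and switch its edges from the node where it leaves $C_j$. The rest of $C_j$ can be covered by edges, and so can the rest of the long cycle reached, if there is one. If $o$ becomes uncovered, we use its loop. This gives a decomposition with fewer long cycles.
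\end{proof}

Starting at $u_j'$, move to any child, then to its $\cM_0$-mate, and repeat until a leaf $z_j$ of $T$ is reached; possibly $z_j=u_j'$. By Lemma~\ref{lem:min}, this walk passes only through cycles of length two. The downward path $H_j$ from $u_j$ to $z_j$ is the {\bf handle} of $C_j$. The handles are disjoint, and each has an odd number of nodes.

Let $T'$ be $T$ without the leaves $z_j$. Matching each $H_j\setminus\{z_j\}$ along itself, and keeping $\cM_0$ elsewhere, gives a matching $\cM$ that covers $T'$, except possibly $o$. A node is {\bf upper} if its $\cM$-mate is one of its children.

\paragraph{Lanes and spurs}
A node $v$ is {\bf active} if $T'_v$ contains some $u_j$. If $o$ is active, we define disjoint downward paths in $T'$ recursively, beginning with a lane at $o$.
\begin{itemize}
\item A {\bf lane} starts at an active node. It moves to an active child with the largest subtree in $T'$ for as long as there is an active child. It is then at some $u_j$, and it continues along $H_j\setminus\{z_j\}$. We call $H_j$ its {\bf terminal handle}.
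\item Every child of a lane node that is not on the lane starts a {\bf spur}. From an upper node, the spur moves to its mate. From any other node it moves to the next node of the same handle, if there is one in $T'$, and otherwise to any child. It ends at a leaf of $T'$.
\item Every active child of a spur node that is not on the spur starts a new lane.
\end{itemize}
Each path $H_j\setminus\{z_j\}$ lies in a lane, in a spur, or in a lane followed by a spur. The children of spur nodes that are not on the spur are upper, and hence even in $T'$. A spur has an odd number of nodes exactly when its first node is the mate of the lane node to which it is attached. We then call it an {\bf odd spur}.

Odd spurs break a lane into runs, and we can afford only a bounded number of breaks. Consider a lane with $q\geq2$ odd spurs. We {\bf open} the lowest $q'$ of them, where $q'$ is the odd element of $\{q-1,q-2\}$, and we {\bf close} its terminal handle. Lanes with $q\leq1$ are left unchanged. The last nodes of the opened spurs are the {\bf teeth}, and they form a set $W$. Let $F$ be obtained from $T'$ by deleting the teeth and restoring the leaves $z_j$ of the closed handles.

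The three time scales are $F$, then $W$, then the remaining $z_j$.

\begin{Proposition}\label{prop:fast}
There are moderate weights on $F$ for which $J-e_oe_o^\top$ is robust and the part in $F$ of every lane and every spur is flat.
\end{Proposition}

\begin{proof}
The change made for one lane alters the number of nodes by $1-q'$, which is even. Hence the first node of a lane keeps its parity. At a spur node, all children off the spur are thus even in $F$. At a lane node, all children off the lane are even, unless an unopened odd spur is attached there. In that case the next lane node is even: it is even in $T'$, and its subtree contains all the changes made for the lane. Therefore $F$ is balanced.

Let the main child of a node be its successor in $F$ on its lane or spur, and apply Proposition~\ref{prop:runs}. Each spur is a run, and each lane consists of at most three runs. By (a) and (b), it suffices to show that $\Pi_u\lp1$ at the first node $u$ of every lane.

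Let a new lane start at $u^+$, off a spur that begins at $c$ and is attached to a lane starting at $u$. Then $c$ is active, so its main sibling $c'$ satisfies $|T'_c|\leq|T'_{c'}|$. Distinct teeth have distinct parents, and so do distinct $z_j$. Hence $|T'_v|/2\leq|F_v|\leq2|T'_v|$ for $v\in F\cap T'$, and $|F_c|\leq4|F_{c'}|$. Using (c) once and (b) at most three times, we obtain
$$\Pi_{u^+}\leq n^{C_0}\,\Pi_u^{12/13}$$
for an absolute constant $C_0$. We may assume that $\Pi_o\leq n^{C_0}$. By induction, $\Pi_u\leq n^{13C_0}$ at the first node of every lane.
\end{proof}

We next attach the teeth. Those of one lane will form a path, damped at its end by the closed handle.

\begin{Proposition}\label{prop:teeth}
The weights of Proposition~\ref{prop:fast} extend to moderate weights on $F\cup W$ such that $A'=J-e_oe_o^\top+E_1$ is robust, for some matrix $E_1$ supported on the entries $(u_j,u_j')$ of the closed handles.
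\end{Proposition}

\begin{proof}
Let the entries of $E_1$ be $\pm\delta$, where $\delta$ is half the stability radius obtained in Proposition~\ref{prop:fast}. The signs are chosen below.

Consecutive odd spurs of a lane are attached at odd distance, and the path between their last nodes is $\cM$-alternating with matching edges at both ends. Let $w_1,\dots,w_{q'}$ be the teeth of a lane, in downward order. Give $w_1$ weight one, and choose the other weights so that $\mu_{w_i}\mu_{w_{i+1}}=1$. The path from $w_1$ to the parent of $w_i$ is flat, so these weights are moderate.

Let $Q=J-e_oe_o^\top+E_1$ on $F\cup W$. Its block on $F$ is robust. Scaling the coordinates in $W$ changes only the weights of the teeth. By Lemma~\ref{lem:scales}, it therefore suffices to show that the Schur complement $S$ on $W$ is robust. We compute $S^{-1}=(Q^{-1})_{WW}$ by Gaussian elimination.

Let $H_j$ be closed, and let $p_j$ be the parent of $u_j$. The forest $T_{u_j}\setminus\{u_j\}$ contains no tooth and no other handle. It has a perfect matching, and $Q$ is skew-symmetric on it. By~\eqref{eq:inv}, eliminating it creates the diagonal entry $\pm\delta(\mu_{u'_j}/\mu_{u_j})^{1/2}$ at $u_j$. This entry is moderate, and we choose the sign in $E_1$ to make it negative. Eliminating $u_j$ then creates a negative moderate diagonal entry at $p_j$. Finally, if $o$ is unmatched, we eliminate it too.

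What remains is a matrix $J''-D$ on a forest that is perfectly matched by $\cM$. Here $D$ is the sum of moderate positive diagonal entries at the nodes $p_j$ and of a matrix supported on the roots of the forest. Let $\Gamma=(J'')^{-1}$.

For a modified lane, call its teeth and its node $p_j$ its \emph{marked} nodes. They all lie below the node $v$ at which the highest odd spur is attached, and this spur is not opened. A path from a marked node to a root passes through or ends at $v$ without using the matching edge at $v$. The same is true, for one of the two lanes, of a path between marked nodes of different lanes. Hence $\Gamma$ vanishes on all such pairs. It also vanishes on the diagonal and between distinct roots. It follows that $D\Gamma D=0$, so that $Q$ is invertible and
$$(J''-D)^{-1}=\Gamma+\Gamma D\Gamma.$$

Within one lane, the same argument at the other odd spurs shows that the only marked pairs on which $\Gamma$ is nonzero are $\{w_i,w_{i+1}\}$ and $\{w_{q'},p_j\}$. By~\eqref{eq:inv}, the first kind of entry is $\pm1$. The second is moderate, because no odd spur is attached below that of $w_{q'}$, so that the path from $w_{q'}$ to $p_j$ is alternating with matching edges at both ends, and it is flat.

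Up to changing signs of coordinates, $S^{-1}$ is thus block diagonal with blocks $P_{q'}-d\,e_{q'}e_{q'}^\top$, where each $d>0$ is moderate. By Lemma~\ref{lem:path}, $S$ is robust.
\end{proof}

It remains to add the leaves $z_j$ of the handles that were not closed.

\begin{Proposition}\label{prop:last}
The zero-pattern $Z_G$ contains a robust matrix.
\end{Proposition}

\begin{proof}
Let $Z$ be the set of the remaining leaves. Attach them with weight one, and let $Q_0=J-e_oe_o^\top+E_1$ on all of $T$. Its block outside $Z$ is $A'$. All handles are flat, by Proposition~\ref{prop:fast}.

For $z_j\in Z$, let $x^j$ be the vector that equals $1$ at $u_j'$, vanishes at the other $\cM_0$-unmatched nodes, and satisfies $(Jx^j)_v=0$ at every $\cM_0$-matched node $v$. By~\eqref{eq:inv}, its support consists of the nodes $v$ joined to $u_j'$ by an $\cM_0$-alternating path of even length, and there $|x^j_v|=(\mu_v/\mu_{u'_j})^{1/2}$. In particular, its entries at $u_j$ and $z_j$ are moderate.

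By Lemma~\ref{lem:min}, $Jx^j$ also vanishes at the unmatched nodes, and $x^j$ vanishes at $o$ and on all long cycles other than $C_j$. The matrix $X$ with columns $x^j$ therefore has full column rank and satisfies $Q_0X=Q_0^\top X=0$. Since $A'$ is invertible, so is the submatrix $X_Z$ formed by the rows in $Z$, and
$$Y=XX_Z^{-1}=\begin{bmatrix}-A'^{-1}(Q_0)_{12}\\ I\end{bmatrix}$$
has $\|Y\|\lp1$. The rows $u_j'$ of $Y$ form $X_Z^{-1}$, so $\|X_Z^{-1}\|\lp1$.

We claim that $\|X_Z\|\lp1$ as well. Suppose that $x^j_{z_i}\neq0$ with $i\neq j$. The path from $u'_j$ to $z_i$ avoids $C_i$, so $C_j$ lies below $u_i$. For a given $j$ there is at most one such $i$, since a path to a higher handle would pass through the first node of the lower one. Thus $X_Z$ is triangular in a suitable order, with at most one off-diagonal entry in each column. For such an entry,
$$(X_Z^{-1})_{ij}=-x^j_{z_i}/(x^i_{z_i}x^j_{z_j}).$$
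The diagonal entries are moderate, and the claim follows.

Let $E_2$ have the entry $-\operatorname{sign}x^j_{u_j}$ at $(u_j,u_j')$ for each $z_j\in Z$. Then $X^\top E_2X$ is diagonal, with negative moderate entries. By the claim, $Y^\top E_2Y=X_Z^{-\top}(X^\top E_2X)X_Z^{-1}$ is symmetric, with negative moderate eigenvalues.

Since $Q_0Y=0$ and $Y^\top Q_0=0$, the Schur complement of $Q_0+\delta E_2$ on $Z$ is $\delta\,Y^\top E_2Y$ plus a term of norm $\lp\delta^2$, provided that $\delta\leq r(A')/2$. For a sufficiently small moderate $\delta>0$, both this complement and the block outside $Z$ are robust. We conclude with Lemma~\ref{lem:scales}.
\end{proof}

Taking the direct sum over the pieces of $G$ and dividing by the norm, we obtain our main result.

\begin{Theorem}\label{th:main}
There is an absolute constant $C$ such that every stable undirected graph on $n\geq2$ nodes satisfies $r(G)\geq n^{-C}$.
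\end{Theorem}

By~\eqref{eq:trace}, we must have $C\geq1$. Multiplying the matrix by $n^{C+1}$ and rounding its entries shows that every stable symmetric pattern contains a Hurwitz matrix whose entries are integers with $O(\log n)$ digits.

\subsection{Margin and bottlenecks}

When there are many loops, the size of the graph can be replaced by a measure of how well the loops are spread. We call a stable graph {\bf matchable} if it has a matching covering all nodes without loops. For such graphs no handles are needed, and Lemma~\ref{lem:synth} gives explicit constants.

\begin{Lemma}\label{lem:sharp}
Let $G$ be matchable with at most $m$ nodes. Then $Z_G$ contains a matrix $A=J-D$, with $J$ skew-symmetric, $\|J\|\leq1$ and $D$ diagonal with entries in $\{0,1\}$, such that
\begin{equation}\label{eq:decay}
\|e^{tA}\|\leq\min(1,e^{3\pi-t/m})\qquad\text{for all }t\geq0.
\end{equation}
Any such matrix shows that the margin is at least $1/(22m)$.
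\end{Lemma}

\begin{proof}
Splitting $G$ as before, we may assume that it is a tree on exactly $m$ nodes, rooted at a looped node $o$, with a matching that covers all other nodes. Such a tree is balanced. Let $\theta_j=(2j-m-1)/(3m)$ for $1\leq j\leq m$, and set
$$p_\pm(s)=\prod_j(s\pm1/m-i\theta_j),\qquad g=\frac{p_+-p_-}{p_++p_-}.$$
The function $g$ is odd and $sg(s)\to1$. We have $g(i\omega)=-i\tan\phi(\omega)$, where $\phi(\omega)=\sum_j\operatorname{arccot}(m(\omega-\theta_j))$ decreases from $m\pi$ to $0$. Hence $g$ has $m$ imaginary poles with positive residues, and it is a reactance function. Since $\phi(1)\leq3/2<\pi/2$, its poles have modulus less than one.

Lemma~\ref{lem:synth} gives $J$ with $\|J\|<1$ and $\det(s-J)=(p_++p_-)/2$. The characteristic polynomial of $A=J-e_oe_o^\top$ is $(1+g)\det(s-J)=p_+$. Its roots are simple, so $e^{3\pi mA}=\pm e^{-3\pi}I$. Together with $A+A^\top\preceq0$, this gives~\eqref{eq:decay}. Finally, $1/r(A)\leq\int_0^\infty\|e^{tA}\|dt\leq11m$ and $\|A\|\leq2$.
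\end{proof}

For $X\subseteq V$, let $R(X)\supseteq X$ be the set of nodes all of whose paths to looped nodes meet $X$. The {\bf bottleneck ratio} of a stable graph is
$$\kappa=\max_{X\neq\emptyset}|R(X)|/|X|.$$
We use the following theorem on confluent flows~\cite{ch}. Suppose that the demands at the nodes of a graph can be routed fractionally to $k$ sinks, with total flow at most $c$ through each node, its own demand included. Then the nodes can be partitioned into trees, each with one sink and total demand at most $c(1+\log k)$.

\begin{Theorem}\label{th:cut}
Let $G$ be a stable undirected graph with $M$ loops and bottleneck ratio $\kappa$. Then
$$r(G)\leq\frac{8\log(27\kappa)}{\kappa},\qquad\text{and}\qquad r(G)\geq\frac1{44\,\kappa(1+\log M)}\ \text{ if $G$ is matchable.}$$
If $G$ has a Hamiltonian decomposition with cycles of length at most $\ell$, where $\ell\geq2$, then $r(G)\geq(\ell\kappa(1+\log M))^{-C}$.
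\end{Theorem}

\begin{proof}
By the max-flow min-cut theorem, every node can send one unit of flow to the looped nodes with at most $\kappa$ units through each node. Contract the cycles of the decomposition, and let those carrying a loop be the sinks. The flow through each contracted node is at most $\ell\kappa$. By~\cite{ch}, $G$ splits into stable pieces with at most $\ell\kappa(1+\log M)$ nodes. Theorem~\ref{th:main} and Lemma~\ref{lem:sharp} give the two lower bounds.

The upper bound is a variant of Bode's sensitivity integral. Let $A\in Z_G$ with $\|A\|\leq1$ and $r=r(A)>0$, and set $B=A+\frac r2I$. Let $X$ attain $\kappa$, and let $k=|X|$ and $U=R(X)\setminus X$. By Jacobi's identity,
$$f(s):=\det\big[(s-B)^{-1}\big]_{XX}=\det(s-B_{V\setminus X})/\det(s-B).$$
The function $f$ is analytic and bounded by $(2/r)^k$ for $\re s\geq0$. Since $\|B\|\leq3/2$, the symmetric part of $(3-B)^{-1}$ is at least $2/27$, and so $|f(3)|\geq(2/27)^k$.

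The set $U$ carries no loop and is a union of components of $G-X$. The eigenvalues of $B_U$ therefore sum to $r|U|/2$, and those with $\re\lambda>0$ are zeros of $f$. Their Blaschke factors satisfy $|3-\lambda|/|3+\bar\lambda|\leq e^{-8\re\lambda/27}$. Hence
$$(2/27)^k\leq(2/r)^ke^{-4r|U|/27}.$$
It follows that $r\kappa\leq1+\frac{27}4\log(27/r)\leq8\log(27/r)$. This gives the bound if $r\geq1/\kappa$, and the bound is trivial otherwise.
\end{proof}

\section{Margin of random graphs}

We now return to the random structures of~\cite{bk}. Fix $M$ looped nodes, and add the $\binom n2$ edges in uniformly random order. Let $G^*$ be the first graph in which every node without a loop has a neighbor. All earlier graphs are unstable.

We use two known results, each of which holds whp.
\begin{itemize}
\item Take any graph of the process with at least $\frac5{16}n\log n$ edges, and delete edges so that each node loses at most a quarter of its edges. The result has a matching covering all but at most one of the non-isolated nodes~\cite[Theorem~1.2]{nst}.
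\item A binomial random graph whose average degree tends to infinity has a path through all but a vanishing fraction of its nodes~\cite{aks}.
\end{itemize}

\begin{Proposition}\label{prop:part}
For every $\epsilon>0$ there is a constant $K$ such that, for $1\leq M\leq(1-\epsilon)n$, whp $G^*$ splits into matchable pieces with at most $\max((1+\epsilon)n/M,K)$ nodes.
\end{Proposition}

\begin{proof}
Fix a small $\eta>0$, a set $L$ of $M_0=\min(M,\lfloor\eta^2n\rfloor)$ looped nodes, and a node $o\in L$. We construct pieces of size at most $(1+O(\eta))n/M_0$, with an absolute implied constant.

\emph{Reserving edges.} Give each pair of nodes an independent Poisson clock of rate one, and add the edge at its first ring. Whp, $G^*$ appears at a time $\tau$ between $t_0=0.9\log n/n$ and $t_1=2\log n/n$. Let $H$ be the graph of the pairs that ring before $t_*=\delta\log n/n$, where $\delta$ is a small absolute constant. Let $B$ be the set of nodes with fewer than $0.01\log n$ neighbors through rings in $(t_*,t_0]$.

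A node lies in $B$ with probability at most $n^{-0.8}$, even if one given pair is ignored. Binomial tail bounds and Markov's inequality then show that whp:
\begin{itemize}
\item $|B|=o(n)$, $|B\cap L|=o(M_0)$, and $H$ has maximum degree at most $0.002\log n$;
\item at time $t_1$, all degrees are at most $10\log n$, no edge lies inside $B$, and neither $o$ nor any of its neighbors is in $B$.
\end{itemize}
Let $G'$ consist of the pairs that ring in $(t_*,\tau]$ and the edges of $H$ that meet $B$. If we replace $\tau$ by $\max(\tau,t_0)$, then $G'$ is determined without revealing the edges of $H$ outside $B$.

\emph{Blocks.} We apply~\cite{nst} to the process and to its restriction to $V\setminus\{o\}$. At time $\tau$ both have the same isolated nodes, so one of them has an even number of non-isolated nodes. Hence $G'$ has a matching that covers all non-isolated nodes, except possibly $o$. The isolated nodes have loops, and each forms a piece by itself.

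Call {\bf blocks} the matched pairs, together with $\{o\}$ if $o$ is unmatched, and split every pair contained in $L\setminus B$ into two blocks. A connected union of blocks that contains a loop is matchable. Each block has a node outside $B$, and it is adjacent in $G'$ to between $0.004\log n$ and $20\log n$ blocks. Choosing one such node in each block, we obtain from $H$ three independent binomial random graphs on the blocks. Each has edge probability at least $\delta\log n/(4n)$.

\emph{Cores.} By~\cite{aks}, the first graph has a path through at least $n/2-M_0-o(n)$ blocks disjoint from $L$. Cut from it $M_0$ segments of $s-1=\lfloor(1-\eta)n/(2M_0)\rfloor$ blocks each. Using the second graph, join in turn each of the $(1-o(1))M_0$ blocks meeting $L\setminus B$ to an unused segment, if possible. As long as $\eta M_0$ segments are unused, they contain at least $\eta n/4$ blocks, and a step fails with probability $o(1)$.

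Whp we thus obtain $k\geq(1-\eta)M_0$ disjoint connected {\bf cores}, each with $s$ blocks and a loop. We have $ks\geq(1-\eta)^2n/2\geq n/4$, and at most $2\eta n$ blocks are left.

\emph{Absorption.} Using the third graph, join each remaining block in turn to a core that has received fewer than $16\eta s$ blocks. At least half the cores are available at every step. Hence, conditionally on the past, a block fails with probability at most $n^{-c}$, where $c=\delta/32$.

Let $\sigma\geq1$. A given set of at most $20\sigma\log n$ blocks contains $\eta\sigma+2/c$ or more failed blocks with probability at most $(20e\eta^{-1}n^{-c}\log n)^{2/c}=o(1/n)$. We apply this to the $G'$-neighbors of each block, with $\sigma=1$, and of each core, with $\sigma=s$. Whp, every failed block then has a neighbor that did not fail, and we add it to the piece of that neighbor.

Each piece has at most $(1+O(\eta))s+O(1)$ blocks. Since $s\leq n/(2M_0)+1$ and $n/M_0\geq\eta^{-2}$, it has at most $(1+O(\eta))n/M_0$ nodes.
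\end{proof}

Combining Proposition~\ref{prop:part} with Lemma~\ref{lem:sharp} and~\eqref{eq:trace} gives the following result.

\begin{Theorem}\label{th:random}
Let $\epsilon>0$, $1\leq M\leq(1-\epsilon)n$ and $m=\max((1+\epsilon)n/M,K(\epsilon))$. Whp, $G^*$ is the first stable graph of the process, and
$$\frac1{22m}\leq r(G^*)\leq\frac Mn.$$
Moreover, whp $Z_{G^*}$ contains a matrix with entries in $[-1,1]$ that satisfies~\eqref{eq:decay}.
\end{Theorem}

Because of the trace, no matrix with entries in $[-1,1]$ and $M$ nonzero diagonal entries decays at a rate above $M/n$. For $M=o(n)$, the best decay rate on $G^*$ is therefore whp $(1-o(1))M/n$, as it is on the complete graph.

The margin does not decrease when edges are added. Conditioning on the numbers of edges and loops thus transfers the theorem to models A and B of~\cite{bk}, as long as the fraction of loops stays bounded away from one. In that range, the probability of being stable equals, up to $o(1)$, the probability of being stable with margin of order $M/n$.

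\section{Summary and outlook}

We have studied how far from instability a system with a given structure can be placed. The margin of a symmetric structure is either zero or at least $n^{-C}$, whereas that of a stable directed structure can be as small as $2^{-\Omega(\sqrt n)}$. For matchable graphs, the margin is governed by the node cuts that separate the graph from its loops. For Erd\H{o}s-R\'enyi graphs with $1\leq M\leq(1-\epsilon)n$ loops, it has the largest possible order as soon as it is positive.

The constant $C$ produced by the proof is large, and we have not tried to optimize it. We do not know the best exponent. We also do not know which graph parameter replaces the bottleneck ratio when long odd cycles are unavoidable.

\begin{thebibliography}{99}
\bibitem{aks} M. Ajtai, J. Koml\'os and E. Szemer\'edi. The longest path in a random graph. \emph{Combinatorica} 1, 1981.
\bibitem{b13} M.-A. Belabbas. Sparse stable systems. \emph{Systems \& Control Letters} 62, 2013.
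\bibitem{b26} M.-A. Belabbas. Structural stability of systems and cycle covers in random graphs. arXiv:2610.01607, 2026.
\bibitem{bcb} M.-A. Belabbas, X. Chen and T. Ba\c{s}ar. On the $H$-property for step-graphons and edge polytopes. arXiv:2109.08340, 2021.
\bibitem{bk} M.-A. Belabbas and A. Kirkoryan. On the structural stability of random systems. arXiv:2003.04139, 2020.
\bibitem{ch} J. Chen, R. Kleinberg, L. Lov\'asz, R. Rajaraman, R. Sundaram and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. \emph{Journal of the ACM} 54, 2007.
\bibitem{du} A. L. Duarte. Construction of acyclic matrices from spectral data. \emph{Linear Algebra and its Applications} 113, 1989.
\bibitem{ff} M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proceedings of the Cambridge Philosophical Society} 54, 1958.
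\bibitem{go} C. D. Godsil. Inverses of trees. \emph{Combinatorica} 5, 1985.
\bibitem{hm} K. Hassani Monfared and S. Mallik. Construction of real skew-symmetric matrices from interlaced spectral data, and graph. \emph{Linear Algebra and its Applications} 471, 2015. See also arXiv:1602.03590.
\bibitem{kb} A. Kirkoryan and M.-A. Belabbas. Decentralized stabilization with symmetric topologies. \emph{IEEE Conference on Decision and Control}, 2014.
\bibitem{nst} R. Nenadov, A. Steger and M. Truji\'c. Resilience of perfect matchings and Hamiltonicity in random graph processes. arXiv:1710.00799, 2017.
\bibitem{pzb} F. Pasqualetti, S. Zampieri and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. \emph{IEEE Transactions on Control of Network Systems} 1, 2014.
\bibitem{prp} D. Po\c{c}as, G. Ramos and S. Pequito. Graphical stability conditions for sparse matrix spaces: a two-sided gap. arXiv:2611.36120, 2026.
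\end{thebibliography}

\end{document}
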